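\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tO}{\widetilde O}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Grover-Compatible Circuits Beyond Projectors:\\ Near-Optimal Ground-State Preparation Without Ancillas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study circuits that alternate the evolution $e^{-itH}$ with phase gates $e^{i\theta\psi_0}$ about the initial state. If $H$ is a projector, such circuits stay in the Grover plane and achieve a quadratic speedup. We prove that the speedup holds for every Hamiltonian. Suppose that the initial state has ground-space overlap at least $\gamma$ and that the spectral gap is at least $\Delta$. One explicit angle schedule, depending only on $\gamma$, $\Delta$, and the accuracy, prepares the ground state at depth $\tO(\gamma^{-1}\Delta^{-5/2})$. A list of $O(\log\log(1/\Delta))$ explicit schedules always contains one that succeeds at depth $\tO(1/(\gamma\Delta))$, which is optimal up to logarithmic factors. A successful schedule can also be found at this total cost by measuring only the projector $\psi_0$. No ancilla, controlled evolution, or energy estimate is used. The proof combines an explicit transition formula for rank-one ramps with a commutator sequence that passes a narrow avoided crossing without locating it. As applications, we obtain the quadratic speedup for Grover-mixer QAOA with fixed angles and for multi-oracle search without an intersection oracle.
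\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum search is built from a phase oracle and a phase rotation about the initial state \cite{grover}. Lai, An, Hu, and Wen \cite{lai} showed that products of these two gates, which they call Grover-compatible, realize a Riemannian gradient method for $f(U)=\Tr(HU\psi_0U^\dagger)$ with the quadratic speedup. Their analysis, like that of fixed-point search \cite{ylc}, requires $H$ to be a projector, so that the state stays in a fixed plane. The case study of Li, Lai, An, Hu, and Wen \cite{source} sets nonprojector observables aside for a separate analysis. For an average of two oracles it observes $\sqrt N$ scaling numerically, but its analysis gives only stationarity. These works lead to a basic question. Is the speedup a feature of projectors, or can the same two gates optimize an arbitrary observable at the best possible rate?

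For diagonal $H$, these circuits form the quantum approximate optimization algorithm (QAOA) with the Grover mixer \cite{be}. The optimum is known to be approximately reachable at sufficiently large depth \cite{tnb}. Depth $\Omega(1/\gamma)$ is necessary when the initial overlap is $\gamma$ \cite{bm,bg}. Matching upper bounds have required additional structure. Tulsi's framework \cite{tulsi} needs a resonance condition on the spectrum. Randomly chosen constraint oracles find one of $M$ common solutions among $N$ items when the union of the marked sets is small compared with $\sqrt{NM}$ \cite{dlm}.

A related line of research evolves under combinations of $H$ and $\psi_0$. An instance-independent annealing schedule is exactly solvable but has no quadratic speedup \cite{ys}. Braida et al.\ \cite{braida} obtain the speedup when the position of an avoided crossing is known to exponential precision. They prove that even a rough estimate of this position is NP-hard, and they ask how to avoid needing it. Double-bracket methods follow the Riemannian gradient with the same gates, but their depth guarantees are exponential in the inverse gap and the inverse initial fidelity \cite{gluza}. A shallower probabilistic variant uses an ancilla and controlled evolution \cite{kg}.

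With ancillas, ground-state preparation is well understood. Algorithms based on block encodings or controlled evolution use $\tO(1/(\gamma\Delta))$ queries, where $\Delta$ is the gap \cite{lt,dlt}. Optimal bounds are known when an energy estimate is supplied \cite{jeffery,chen}. Most recently, Patel, Flammia, and Garc\'ia-Patr\'on \cite{patel} reached $\tO(1/(\gamma\Delta))$ with uncontrolled evolution. Their algorithm uses a second copy of the system, a further qubit, controlled swaps, and intermediate measurements.

We show that these additional resources are unnecessary for near-optimal evolution time. Below, $\tO$ hides powers of $\log(1/(\gamma\Delta\varepsilon))$, where $\varepsilon$ is the error. The paper makes four contributions.
\begin{enumerate}
\item \textbf{One schedule for all instances.} A single explicit angle schedule of depth $\tO(\gamma^{-1}\Delta^{-5/2})$ prepares the ground state of every instance with overlap at least $\gamma$ and gap at least $\Delta$ (Theorem~\ref{thm:main}).
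\item \textbf{Near-optimal depth.} Among $O(\log\log(1/\Delta))$ explicit schedules of depth $\tO(1/(\gamma\Delta))$, at least one succeeds on each instance (Theorem~\ref{thm:main}). Depth $\Omega(1/(\gamma\Delta))$ is necessary, even with instance-dependent angles (Proposition~\ref{prop:lower}).
\item \textbf{A complete ancilla-free algorithm.} Experiments on a single register find a successful schedule at total cost $\tO(1/(\gamma\Delta))$ (Theorem~\ref{thm:calib}). This matches the evolution time of \cite{lt,dlt,patel} up to logarithms, although we use the initial state more often than they do.
\item \textbf{Combinatorial and multi-oracle optimization.} Grover-mixer QAOA with fixed angles has the quadratic speedup for every integer cost of polynomial range. The multi-oracle problem of \cite{source} is solved globally within its gate model (Appendix~\ref{app}).
\end{enumerate}

Table~\ref{tab:prov} records where the ingredients of the proof come from.

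\begin{table}[htbp]
\centering\small
\caption{Provenance of the ingredients. All listed statements are proved here.}\label{tab:prov}
\begin{tabularx}{\linewidth}{llX}
\hline
Statement & Status & Earlier ideas \\
\hline
Lemmas~\ref{lem:spec}, \ref{lem:cross} & Adapted & Rank-one secular equations and the moments $A_1,A_2$ appear in \cite{tulsi,braida}.\\
Lemma~\ref{lem:ramp} & Adapted & A discrete form of complex-time adiabatic estimates \cite{jp}.\\
Lemma~\ref{lem:exact} & New & Modeled on rank-one hypergeometric monodromy \cite{bh} and the use of monodromy for transition probabilities \cite{knl}.\\
Lemma~\ref{lem:qubit} & New & Commutator terms are also synthesized in counterdiabatic driving \cite{claeys} and double-bracket methods \cite{gluza}.\\
Theorems~\ref{thm:main}, \ref{thm:calib} & New & The second uses amplitude amplification \cite{bhmt}. Measurements guide adiabatic schedules in \cite{jarret}.\\
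Proposition~\ref{prop:lower} & Standard & A speed-limit argument of the type used in \cite{fg,bg}.\\
\hline
\end{tabularx}
\end{table}

Section~\ref{sec:pre} fixes the setting and analyzes one circuit layer. Section~\ref{sec:ramp} studies gradual changes of the phase angle, and Section~\ref{sec:cross} treats the avoided crossing. The fixed schedules are assembled in Section~\ref{sec:sweep} and calibrated in Section~\ref{sec:calib}. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} contains the applications.

\section{Preliminaries for Grover-compatible circuits}\label{sec:pre}

A ket $\ket{\psi_0}$ is a unit vector, and $\psi_0$ is its rank-one projector. Matrix norms are operator norms.

\textbf{Problem setting.}
Fix $\gamma,\Delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. An \emph{instance} consists of a state $\ket{\psi_0}$ and a Hermitian matrix $H$ whose spectrum lies in an interval of length one. Let $\Pi_0$ project onto the lowest eigenspace of $H$, which may be degenerate. We require that all other eigenvalues exceed the lowest by at least $\Delta$, and that $\|\Pi_0\ket{\psi_0}\|\ge\gamma$. The target is
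\[
\ket{\psi^\star}=\Pi_0\ket{\psi_0}/\|\Pi_0\ket{\psi_0}\|.
\]
A \emph{schedule} of depth $p$ is a list of real pairs $(t_k,\varphi_k)$ with $|t_k|\le1$. It defines the Grover-compatible circuit
\[
U=e^{-it_pH}e^{i\varphi_p\psi_0}\cdots e^{-it_1H}e^{i\varphi_1\psi_0}.
\]
Thus depth bounds both the number of layers and the evolution time. The inverse circuit has depth at most $p+1$. The schedule \emph{succeeds} if $U\ket{\psi_0}$ is within $\varepsilon$ of $\ket{\psi^\star}$. States are always compared up to a global phase.

\textbf{Normalization.}
All circuits preserve the cyclic subspace generated by $H$ and $\ket{\psi_0}$, so we restrict to it. Shifting $H$ changes only a global phase. In all constructions we shift $H$ and divide both $H$ and $\Delta$ by $8$. The spectrum is then simple, with
\[
0=E_0<\Delta\le E_1<\dots<E_D\le\tfrac18 .
\]
The weights $\mu_j$ of $\ket{\psi_0}$ on these levels are positive, and $\mu_0\ge\gamma^2$. The case $D=0$ is trivial, so we assume $D\ge1$.

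Given an overhead parameter $B\ge1$, set
\begin{equation}\label{eq:L}
L=\Big\lceil C_0\log\frac{2B}{\gamma\Delta\varepsilon}\Big\rceil,\qquad \xi=e^{-L},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The constants implied by $\lesssim$, $\asymp$, and $O$ in the proofs are absolute and independent of $C_0$. We may therefore assume that $L$ exceeds any fixed constant and that $\xi$ is smaller than any fixed power of $\gamma\Delta\varepsilon/(BL)$.

\textbf{Spectrum of one layer.}
Put $\theta_0=1/4$. For $0\le\theta\le\theta_0$ define
\[
F_\theta=e^{-iH}e^{i\theta\psi_0},\qquad \kappa(\theta)=\cot\frac\theta2,\qquad
m(\lambda)=\sum_{j=0}^D\mu_j\cot\frac{E_j-\lambda}{2}.
\]

\begin{lemma}[Layer spectrum]\label{lem:spec}
We have $F_\theta=e^{-iK_\theta}$, where $K_\theta$ is Hermitian and $K_0=H$. For $\theta>0$, the eigenvalues of $K_\theta$ solve $m(\lambda)=\kappa(\theta)$ and satisfy
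\[
-\theta\le\lambda_0(\theta)<0<\lambda_1(\theta)<E_1<\dots<\lambda_D(\theta)<E_D.
\]
Each $\lambda_j$ is strictly decreasing and $1$-Lipschitz in $\theta$, and $\lambda_0(\theta_0)\le-1/8$.
\end{lemma}

\begin{proof}
The equation $F_\theta v=e^{-i\lambda}v$ is equivalent to $(e^{i\theta}-1)\psi_0v=(e^{i(H-\lambda)}-I)v$. Since $(e^{is}-1)^{-1}=-\frac12-\frac i2\cot\frac s2$, the vector $v=(e^{i(H-\lambda)}-I)^{-1}\ket{\psi_0}$ solves it exactly when $m(\lambda)=\kappa(\theta)$. On each interval $(E_{j-1},E_j)$, the function $m$ increases from $-\infty$ to $+\infty$. On $[-\theta,0)$ it increases from a value at most $\kappa(\theta)$ to $+\infty$. This gives all $D+1$ eigenvalues and their monotonicity. Taking determinants gives $\sum_j\lambda_j(\theta)=\sum_jE_j-\theta$, which implies the Lipschitz bound. Finally, $m(-1/8)\ge\cot(1/8)=\kappa(\theta_0)$.
\end{proof}

Our circuits carry the ground state $\ket{\phi_\theta}$ of $K_\theta$ from $\theta=\theta_0$ to $\theta=0$, where it equals $\ket{\psi^\star}$. Write
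\[
x(\theta)=-\lambda_0(\theta),\qquad y(\theta)=\lambda_1(\theta),\qquad y_0=y(\theta_0),\qquad \kappa_0=\kappa(\theta_0).
\]
A \emph{window} is a pair $\theta_0\ge\theta>\theta'\ge0$. We write $x,y,\kappa,\lambda_j$ for the values at $\theta$, and add primes for the values at $\theta'$. Thus $x'<x$, $y<y'$, and $\lambda_0<\lambda_0'<\lambda_1<\lambda_1'<\cdots$.

\textbf{The avoided crossing.}
The gap $x+y$ can be far smaller than $\Delta$. Its behavior is governed by
\[
A_k=\sum_{j\ge1}\frac{\mu_j}{E_j^k},\qquad \bar A_2=A_2+\frac{\mu_0}{\Delta^2},\qquad \chi=\frac{\bar A_2}{A_1^2}.
\]
We have $A_1^2\le A_2\le A_1/\Delta\le\Delta^{-2}$, so $\chi\ge1$. At a narrow crossing, $1/\chi$ is roughly the slope in $\theta$ at which the two levels approach each other.

Let $m_1(\lambda)=m(\lambda)+\mu_0\cot(\lambda/2)$ be the contribution of the excited levels. Termwise comparison gives $m_1\asymp A_1$ and $dm_1/d\lambda\asymp A_2$ for $|\lambda|\le\Delta/2$. Hence, for distinct nonzero $s,t\in[-\Delta/2,\Delta/2]$,
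\begin{equation}\label{eq:diff}
\frac{m(t)-m(s)}{t-s}=c_1A_2+c_2\frac{\mu_0}{st}\qquad\text{for some positive }c_1,c_2\asymp1.
\end{equation}

\begin{lemma}[Shape of the crossing]\label{lem:cross}
\leavevmode
\begin{itemize}
\item[(a)] If $x,y\le\Delta/2$ at some angle, then $xy\asymp\mu_0/A_2$ and $\kappa\asymp A_1$ at that angle.
\item[(b)] Consider a window with $x',y'\le\Delta/2$, and put $\sigma=(\kappa'-\kappa)/A_2$. Then $(y'-y)(x'+y)\asymp\sigma y$. If also $x\le\Delta/2$, then $(x-x')(x+y')\asymp\sigma x$.
\item[(c)] If $y_0\le\Delta/2$, then $\mu_0\lesssim A_1y_0$ and $\chi\lesssim1/\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), use $m(-x)=m(y)$ in \eqref{eq:diff}, and note that $m_1(-x)\le\kappa\le m_1(y)$.

For (b), part (a) gives $\mu_0\asymp A_2x'y'$. Applying \eqref{eq:diff} to $(y,y')$ and to $(-x,-x')$ yields $\sigma/(y'-y)\asymp1+x'/y$ and $\sigma/(x-x')\asymp1+y'/x$.

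For (c), we have $\kappa_0+\mu_0\cot(y_0/2)=m_1(y_0)\asymp A_1$. Therefore $A_1\gtrsim1$ and $\mu_0\lesssim A_1y_0$. It follows that $\bar A_2\lesssim A_1/\Delta\lesssim A_1^2/\Delta$.
\end{proof}

\section{Transporting eigenspaces with analytic ramps}\label{sec:ramp}

\subsection{General ramps}

We first consider a gradual change from one unitary to another. Let $V(z)$ be a matrix function that is holomorphic near the disc $|z|\le2$ and unitary for $z\in[0,1]$. Suppose that
\[
\sup_{|z|\le2}\|V(z)-V(0)\|\le\rho\le1,\qquad V(0)=e^{-iK},\qquad V(1)=e^{-iK'},
\]
where $K,K'$ are Hermitian of norm at most one. For a time scale $R\ge L$, put
\[
w(t)=\frac1{1+e^{-t/R}},\qquad
\Gamma_l(u)=V(w(u+l-1))\cdots V(w(u-l+1))\,V(w(u-l)).
\]
The \emph{ramp} with offset $u\in[0,1]$ is $\Gamma_n(u)$, where $n=\lceil R(L+\log R)\rceil$. Define $Q=1$ if $\|V(w(t))\|\le1$ on the whole line $\Im t=-R$, and $Q=e^{3\rho R}$ otherwise.

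\begin{lemma}[Ramp lemma]\label{lem:ramp}
There is a matrix $S$ with the following properties.
\begin{itemize}
\item[(a)] For all $u\in[0,1]$, we have $\Gamma_n(u)=e^{-i(n+u)K'}Se^{-i(n-u)K}+O(\xi)$.
\item[(b)] Let $\Pi,\Pi'$ project onto the $k$ lowest eigenvectors of $K,K'$. Suppose that the $(k+1)$-st lowest eigenvalue of $K$, if it exists, exceeds the $k$-th lowest eigenvalue of $K'$ by at least $\ell$, where $Qe^{-R\ell}\le\xi$. Then there is a unitary $\hat S=S+O(\xi)$ with $\hat S\Pi=\Pi'\hat S$.
\end{itemize}
In particular, if the hypothesis of (b) holds with $k=1$, then the ramp maps the ground state of $K$ to that of $K'$ with error $O(\xi)$.
\end{lemma}

\begin{proof}
On the strip $|\Im t|\le R$ we have $\Re e^{\pm t/R}\ge0$. Hence $|w|\le\min(1,e^{\Re t/R})$ and $|1-w|\le e^{-\Re t/R}$. Cauchy's estimate gives $\|dV/dz\|\le\rho$ on the unit disc. Thus $V(w(t))$ is within $\rho e^{-|\Re t|/R}$ of $V(0)$ when $\Re t\le0$, and of $V(1)$ when $\Re t\ge0$. Since $\sum_{j\in\mathbb Z}e^{-|s+j|/R}\le3R$ for real $s$, we obtain $\|\Gamma_l(u)\|\le e^{3\rho R}$ on the strip. The same bounds show that
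\begin{equation}\label{eq:Su}
S(u)=\lim_{l\to\infty}e^{i(l+u)K'}\,\Gamma_l(u)\,e^{i(l-u)K}
\end{equation}
converges locally uniformly there. For $u\in[0,1]$, the term $l=n$ differs from the limit by $O(Re^{-n/R})=O(\xi)$.

The limit is unchanged if the two ends of the product are extended independently. Therefore $S(u+1)=S(u)$. On the strip, $S(u)$ is holomorphic and has norm at most $e^{5R}$. Shifting the contour bounds its $j$-th Fourier coefficient by $e^{(5-2\pi|j|)R}\le e^{-|j|R}$ for $j\ne0$. With $S=\int_0^1S(u)\,du$, we get $S(u)=S+O(\xi)$ for real $u$. This proves (a).

We also have $S=\int_0^1S(u-iR)\,du$, so \eqref{eq:Su} gives $\|e^{-RK'}Se^{RK}\|\le Q$. Consequently
\[
\|\Pi'S(I-\Pi)\|\le Qe^{-R\ell}\le\xi .
\]
The matrix $S(0)$ is unitary. Its two off-diagonal blocks have the same norm, because $\Pi$ and $\Pi'$ have the same rank. Hence $\Pi'S\Pi+(I-\Pi')S(I-\Pi)$ is within $O(\xi)$ of $S(0)$. Its unitary polar factor is the required $\hat S$.
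\end{proof}

\begin{corollary}[Initial stage]\label{cor:init}
A schedule of depth $O(L^2)$, depending only on $L$, maps $\ket{\psi_0}$ to $\ket{\phi_{\theta_0}}$ with error $O(\xi)$.
\end{corollary}

\begin{proof}
For $s\in[0,1]$, the generator of $e^{-isH}e^{i\theta_0\psi_0}$ has one eigenvalue at most $-1/8$, and its other eigenvalues are nonnegative. This is clear at $s=0$, where the ground state is $\ket{\psi_0}$. For $s>0$ it follows from Lemma~\ref{lem:spec} applied to $sH$. Use the ramps $V(z)=e^{-i(j+z)H/100}e^{i\theta_0\psi_0}$ for $j=0,\dots,99$, with $R=9L$. Lemma~\ref{lem:ramp} applies with $\rho=1/300$ and $\ell=1/8$.
\end{proof}

\subsection{Rank-one ramps and an explicit transition probability}

For a window of width $d=\theta-\theta'$, we use
\begin{equation}\label{eq:mobius}
V(z)=F_\theta\big(I+(b(z)-1)\psi_0\big),\qquad b(z)=\frac{1-z+e^{-id/2}z}{1-z+e^{id/2}z}.
\end{equation}
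For real $z$ we have $|b(z)|=1$, so $V(z)$ is one circuit layer. Moreover $V(0)=F_\theta$ and $V(1)=F_{\theta'}$. Since $d\le1/4$, we may take $\rho=2/3$. With $\zeta=e^{t/R}$,
\begin{equation}\label{eq:b}
b(w(t))=\frac{1+e^{-id/2}\zeta}{1+e^{id/2}\zeta}.
\end{equation}
This has modulus at most one when $\arg\zeta=-1$. Hence $Q=1$ for every window, however wide.

The choice \eqref{eq:mobius} also makes the transition probability computable. Put
\[
g(s)=1-e^{-2\pi Rs},\qquad\text{so that }g(s)\asymp\min(1,Rs)\text{ for }s>0.
\]

\begin{lemma}[Transition probability]\label{lem:exact}
If $R\ge L/\Delta$, then the matrix $S$ of the ramp \eqref{eq:mobius} satisfies $|\langle\phi_{\theta'}|S|\phi_\theta\rangle|^2=q+O(\xi)$, where
\begin{equation}\label{eq:q}
q=\frac{g(x'+y)\,g(x+y')}{g(x+y)\,g(x'+y')},\qquad
1-q=e^{-2\pi R(x'+y)}\,\frac{g(x-x')\,g(y'-y)}{g(x+y)\,g(x'+y')}.
\end{equation}
\end{lemma}

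\begin{proof}
The function \eqref{eq:b} is meromorphic in $t$ with period $2\pi iR$. It approaches its limits exponentially as $\Re t\to\pm\infty$, uniformly in $\Im t$. Therefore \eqref{eq:Su} defines a meromorphic $1$-periodic function on $\mathbb C$, and
\[
S(u+2\pi iR)=e^{-2\pi RK_{\theta'}}S(u)\,e^{2\pi RK_\theta}.
\]
Consider the rectangle $|\Re u|\le1/2$, $0\le\Im u\le2\pi R$. Only the factor $V(w(u))$ has a pole there. The pole is at $u=iR(\pi-d/2)$, it is simple, and its residue has rank one. We integrate $S(u)$ around the rectangle. The vertical sides cancel, so
\[
\operatorname{rank}\big(S-e^{-2\pi RK_{\theta'}}Se^{2\pi RK_\theta}\big)\le1 .
\]
Put $s_j=e^{-2\pi R\lambda_j'}$ and $t_k=e^{-2\pi R\lambda_k}$. In the two eigenbases, the rank bound says that $S_{jk}=u_jv_k/(s_j-t_k)$ for some numbers $u_j,v_k$. They are nonzero, because $S$ is close to a unitary and hence invertible. Cauchy's determinant formula now gives
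\[
S_{00}(S^{-1})_{00}=\prod_{j=1}^D\frac{(s_0-t_j)(t_0-s_j)}{(s_0-s_j)(t_0-t_j)}=\prod_{j=1}^D\frac{h(\lambda_j)}{h(\lambda_j')},
\qquad h(\lambda)=\frac{g(\lambda-\lambda_0')}{g(\lambda-\lambda_0)}.
\]
The left side is $|S_{00}|^2+O(\xi)$, and the factor $j=1$ equals $q$. On $(\lambda_0',\infty)$, the function $h$ is increasing and less than one. If $D\ge2$, interlacing therefore places the product of the remaining factors between $h(\lambda_2)$ and $1$. Also $h(\lambda_2)\ge g(\Delta)\ge1-\xi$. The formula for $1-q$ follows by expanding both sides.
\end{proof}

\section{Passing an avoided crossing at an unknown location}\label{sec:cross}

\subsection{A detour through the commutator}

At a narrow crossing, the ground states at the two ends of a window are nearly orthogonal. The corresponding Bloch vectors are nearly opposite, and the segment between them passes close to the origin at an unknown place. Their cross product is perpendicular to that segment. We travel from the first vector to the cross product, and from there to the second vector. On this route the Bloch vector changes slowly relative to its own length. The cost is then the inverse of the smallest gap rather than its inverse square.

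\begin{lemma}[Commutator detour]\label{lem:qubit}
There is an absolute constant $c_0>0$ with the following property. For every $a\in[\xi,1]$ there is a word $W_a(X,Y)$, depending only on $a$ and $L$, with $O(L^5/a)$ factors of the form $e^{-isX}$ or $e^{-isY}$, where $s\in[-1,1]$. Let $X,Y$ be traceless Hermitian $2\times2$ matrices of norm at most $c_0$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\|[X,Y]\|\ge a$;
\item[(ii)] $\|X\|\ge L^{-2}$ and $\|X-Y\|\le\|X\|/4$.
\end{itemize}
Then $W_a(X,Y)$ maps the ground state of $X$ to that of $Y$ with error $O(L\xi)$.
\end{lemma}

\begin{proof}
Identify traceless Hermitian matrices with vectors in $\mathbb R^3$, so that the operator norm becomes the Euclidean norm. The vector $Z=-i[X,Y]$ is orthogonal to $X$ and $Y$, and $\|Z\|\le\min(\|X\|,\|Y\|)$. For $\mathbf p=(\alpha,\beta,\alpha')$ put
\begin{align*}
\mathcal V(\mathbf p)&=e^{-i\alpha X}\big(e^{-i\beta X}e^{-iY}e^{i\beta X}e^{iY}\big)e^{-i\alpha'Y},\\
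G(\mathbf p)&=\alpha X+\beta Z+\alpha'Y,\qquad
\nu(\mathbf p)=|\alpha|\|X\|+|\beta|\|Z\|+|\alpha'|\|Y\|.
\end{align*}
For any matrices $P,P'$,
\[
[e^P,e^{P'}]=\int_0^1\!\!\int_0^1e^{sP}e^{tP'}[P,P']e^{(1-t)P'}e^{(1-s)P}\,ds\,dt .
\]
So the bracketed factor in $\mathcal V$ equals $I-i\beta Z+O(c_0|\beta|\|Z\|)$. For complex coordinates of modulus at most two, it follows that
\begin{equation}\label{eq:expand}
\mathcal V(\mathbf p)=I-iG(\mathbf p)+O(c_0\nu(\mathbf p)),
\end{equation}
with a constant independent of $c_0$. We follow the polygon
\[
(1,0,0)\to(1,1,0)\to(a,1,0)\to(0,1,a)\to(0,1,1)\to(0,0,1),
\]
along which $\mathcal V$ goes from $e^{-iX}$ to $e^{-iY}$. We claim that on the polygon
\begin{equation}\label{eq:nu}
\|G\|\ge\nu/4,\qquad \nu\ge a/(2L^2).
\end{equation}
In case (i), $\alpha$ and $\alpha'$ are both nonzero only on the third edge. Hence $\min(\alpha\|X\|,\alpha'\|Y\|)\le\beta\|Z\|$ everywhere. By orthogonality,
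\[
\nu\le\big|\alpha\|X\|-\alpha'\|Y\|\big|+3\beta\|Z\|\le4\|G\|.
\]
Some coordinate always equals one, so $\nu\ge\|Z\|\ge a$. In case (ii), the vectors $X,Y,Z$ have nonnegative inner products, so $\nu\le\sqrt3\|G\|$. Also $\alpha+\alpha'\ge a$ and $\|Y\|\ge\frac34L^{-2}$. This proves \eqref{eq:nu}.

Divide the first, third, and fifth edges into $\lceil3/c_0\rceil$ equal pieces. Divide the second and fourth edges geometrically, with ratio at most $1+c_0$. There are $O(L)$ pieces. A piece from $\mathbf p$ to $\mathbf p+\mathbf d$ satisfies $\nu(\mathbf d)\le c_0\nu(\mathbf p)$. On the third edge this uses $a(\|X\|+\|Y\|)\le3\nu$, which holds in both cases. On the other edges it is immediate.

For such a piece, take $V(z)=\mathcal V(\mathbf p+z\mathbf d)$. By \eqref{eq:expand}, we may take $\rho=\nu(\mathbf p)/48$ if $c_0$ is small enough. On the polygon, $\mathcal V=e^{-iK}$ with $K$ traceless and $K=G+O(c_0\nu)$. By \eqref{eq:nu}, the eigenvalues $\pm\|K\|$ have modulus at least $\nu/8$. Lemma~\ref{lem:ramp} therefore applies with $k=1$, $\ell=\nu(\mathbf p)/8$, and $R=32L^3/a$. Each ramp has $O(L^4/a)$ factors and error $O(\xi)$. We let $W_a$ be the product of these ramps.
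\end{proof}

\subsection{Compiling the detour into admissible gates}

In this subsection and in Section~\ref{sec:sweep}, we fix
\[
\eta=\Delta/8,\qquad R=L/\eta,\qquad T=c_0/(2\eta).
\]
We want to apply $W_a$ to the generators at the two ends of a window. This calls for real powers of $F_\theta$, whereas circuits supply integer powers. The offset of the ramp absorbs the fractional parts.

\begin{lemma}[Window circuit]\label{lem:compile}
For every window and every $a\in[\xi,1]$, there are a schedule of depth $O(L^7/(a\Delta))$ and a real number $u$, depending only on $\theta,\theta',a,\Delta,L$, with the following property. Let $S$ belong to the ramp \eqref{eq:mobius}, and let $\hat S=S+O(\xi)$ be unitary. Then the circuit equals
\[
e^{-iuK_{\theta'}}\,\hat S\,W_a\big(TK_\theta,\;T\hat S^\dagger K_{\theta'}\hat S\big)+O(L^5\xi/a).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ramp}(a), for $u\in[0,1]$ the circuit $\Lambda(u)=F_{\theta'}^{-n}\Gamma_n(u)F_\theta^{-n}$ satisfies
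\[
\Lambda(u)\,e^{-iuK_\theta}=e^{-iuK_{\theta'}}\hat S+O(\xi).
\]
Its depth is $O(n)=O(L^2/\Delta)$. Read in order of application, $\hat SW_a$ consists of evolutions for real times $\tau_1,\tau_2,\dots$ under $K_\theta,K_{\theta'},K_\theta,\dots$. They are followed respectively by $\hat S,\hat S^\dagger,\hat S,\dots$.

Put $l_k=\lceil\tau_1+\dots+\tau_k\rceil$ and $u_k=l_k-(\tau_1+\dots+\tau_k)$, with $l_0=u_0=0$. Replace the $k$-th evolution by the power $l_k-l_{k-1}$ of the corresponding layer. Replace the following $\hat S^{\pm1}$ by $\Lambda(u_k)^{\pm1}$. By induction, the product after $k$ such steps is $e^{-iu_kK}$ times the ideal product, up to $O(k\xi)$. Here $K$ is the generator at the end of the window just reached. There are $O(L^5/a)$ steps, and $\sum_k|\tau_k|=O(TL^5/a)$.
\end{proof}

\section{Fixed schedules and their complexity}\label{sec:sweep}

\subsection{A sweep over all windows}

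We do not know which window contains the crossing, so we apply the detour in every window. Away from the crossing it acts on the ground state as a phase. The windows must be narrow enough that only two levels interact, and wide enough that the commutator is large. A parameter $\hat\chi\ge1$, which serves as a guess for $\chi$, balances these requirements.

Starting from $\kappa_0$, and as long as $\kappa_k<4/\Delta$, define
\begin{equation}\label{eq:grid}
\delta_k=\frac{\eta}{L^2}\Big(\hat\chi\kappa_k^2+\frac{\gamma^2}{\Delta^2}\Big),\qquad
\kappa_{k+1}=\kappa_k+\delta_k,\qquad
a_k=\frac{\gamma}{BL^5}\max\Big(1,\frac{\kappa_k}{\delta_k}\Big).
\end{equation}
Let $\theta_k=2\operatorname{arccot}\kappa_k$. The \emph{sweep} with parameters $(\hat\chi,B)$ begins with the initial stage of Corollary~\ref{cor:init}. It then applies the circuit of Lemma~\ref{lem:compile} to each window $(\theta_k,\theta_{k+1})$ with $a=a_k$. It ends with the circuit for the window from the last angle to $0$, with $a=1$.

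\begin{prop}[Correctness of the sweep]\label{prop:sweep}
The sweep has depth $O(BL^{13}/(\gamma\Delta))$. It succeeds on every instance for which $y_0\ge\eta$ or
\begin{equation}\label{eq:range}
\hat\chi\le\chi\le(B\hat\chi^2)^{2/3}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: cost.} The arithmetic--geometric mean inequality gives $\delta_k/\kappa_k\ge\gamma/(4L^2)$. So the grid is finite and $\xi\le a_k\le1$. Since $\min(1,s)\le2\log(1+s)$ for $s\ge0$,
\[
\sum_k\frac1{a_k}=\frac{BL^5}{\gamma}\sum_k\min\Big(1,\frac{\delta_k}{\kappa_k}\Big)
\le\frac{BL^5}{\gamma}\Big(1+2\log\frac4\Delta\Big)\lesssim\frac{BL^6}{\gamma}.
\]
This proves the depth bound. We show below that each window circuit maps $\ket{\phi_\theta}$ to $\ket{\phi_{\theta'}}$ with error $O(L^5\xi/a)$. The total error is then $O(BL^{11}\xi/\gamma)\le\varepsilon$.

\emph{Step 2: windows with $x'+y\ge\eta$.} Apply Lemma~\ref{lem:ramp}(b) with $k=1$, $Q=1$, and $\ell=\eta$. It gives a unitary $\hat S$ that maps $\ket{\phi_\theta}$ to $\ket{\phi_{\theta'}}$. Then $\ket{\phi_\theta}$ is an eigenvector of both arguments of $W_a$, so the word acts on it as a phase. Lemma~\ref{lem:compile} gives the claim.

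\emph{Step 3: reduction to two levels.} Suppose now that $x'+y<\eta$. Then $y_0<\eta$, so \eqref{eq:range} holds. We have $\kappa\le m_1(y)\le\cot(7\Delta/16)<4/\Delta$. Hence this is not the final window, $x'>0$, and $\delta=\kappa'-\kappa$ is given by \eqref{eq:grid}. From $\kappa\le m_1(y)\lesssim A_1$ and $\hat\chi\le\chi$ we get $\delta\lesssim\eta\bar A_2/L^2$. Equation \eqref{eq:diff} at the points $-x'$ and $y$ reads
\[
c_2\mu_0\Big(\frac1{x'}+\frac1y\Big)=\delta+c_1A_2(x'+y).
\]
Thus $\mu_0/\Delta^2\lesssim\bar A_2/L^2+A_2$. Since $L$ is large, this gives $\bar A_2\asymp A_2$, and so
\[
\sigma:=\frac{\delta}{A_2}\lesssim\frac\eta{L^2}=\frac1{RL}.
\]
The function $m$ increases by $\delta$ on each of $[-x,-x']$ and $[y,y']$. Its derivative is $\gtrsim A_2$ on $0<|\lambda|\le\Delta/2$. It follows that
\begin{equation}\label{eq:small}
x-x'\lesssim\sigma,\qquad y'-y\lesssim\sigma,\qquad x+y'\le2\eta .
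\end{equation}
Lemma~\ref{lem:cross}(a) now gives $\kappa\asymp A_1$. Since $\delta\lesssim\Delta A_2/L^2\le A_1/L^2$, we have $\delta\le\kappa$. Therefore $a=\gamma\kappa/(BL^5\delta)$.

If $D\ge2$, then $\lambda_2-y'\ge\Delta-2\eta\ge\eta$. Lemma~\ref{lem:ramp}(b) with $k=2$ gives a unitary $\hat S$ for which $TK_\theta$ and $T\hat S^\dagger K_{\theta'}\hat S$ have the same lowest two-dimensional spectral subspace. Let $X,Y$ be the traceless parts of their restrictions to it. The scalar parts contribute only a phase to $W_a$. The ground states of $X$ and $Y$ are $\ket{\phi_\theta}$ and $\hat S^\dagger\ket{\phi_{\theta'}}$. Their squared overlap is $q+O(\xi)$ by Lemma~\ref{lem:exact}. Hence
\begin{gather*}
\|X\|=\tfrac T2(x+y)\le c_0,\qquad \|Y\|=\tfrac T2(x'+y')\le c_0,\\
\|[X,Y]\|^2=T^4(x+y)^2(x'+y')^2\,q(1-q)+O(\xi).
\end{gather*}
By Lemmas~\ref{lem:qubit} and~\ref{lem:compile}, it remains to verify condition (i) or (ii).

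\emph{Step 4: the two conditions.} Suppose first that $x+y>1/R$. Then $\|X\|\ge c_0/(4L)\ge L^{-2}$. By \eqref{eq:small}, $\|Y\|/\|X\|=1+O(1/L)$. By \eqref{eq:q}, $1-q\lesssim(R\sigma)^2\lesssim L^{-2}$, so the angle between $X$ and $Y$ is $O(1/L)$. Thus (ii) holds.

Suppose next that $x+y\le1/R$. Every argument of $g$ in \eqref{eq:q} is then at most $2/R$, so $g(s)\asymp Rs$ at all of them. Lemma~\ref{lem:cross} gives
\[
(x+y)^2(x'+y')^2\,q(1-q)\asymp(x-x')(x+y')(y'-y)(x'+y)\asymp\sigma^2xy\asymp\frac{\delta^2\mu_0}{A_2^3}.
\]
We have $\delta\gtrsim\Delta\hat\chi\kappa^2/L^2$ and $A_2\le\chi A_1^2\lesssim\chi\kappa^2$. Together with \eqref{eq:range}, these imply
\[
\frac{T^2\delta\sqrt{\mu_0}}{A_2^{3/2}}
\gtrsim\frac{\gamma\kappa}{\delta}\cdot\frac{\delta^2}{\Delta^2\kappa A_2^{3/2}}
\gtrsim\frac{\gamma\kappa}{\delta}\cdot\frac{\hat\chi^2}{L^4\chi^{3/2}}
\ge\frac{\gamma\kappa}{BL^4\delta}=La .
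\]
Since $\xi\le a^2$ and $L$ is large, we conclude that $\|[X,Y]\|\ge a$. Thus (i) holds.
\end{proof}

\subsection{From the baseline to the near-optimal complexity}

Even for constant $B$, the range \eqref{eq:range} extends from $\hat\chi$ to $\hat\chi^{4/3}$. Very few guesses therefore cover all instances. This leads to the main result, which we state in the original normalization.

\begin{theorem}[Fixed schedules]\label{thm:main}
Let $\gamma,\Delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. For an integer $J\ge1$, put $e_J=1/\big(2((4/3)^J-1)\big)$. There are $J$ explicit schedules, depending only on $\gamma,\Delta,\varepsilon,J$, each of depth
\[
O\Big(\frac{1}{\gamma\,\Delta^{1+e_J}}\log^{13}\frac{1}{\gamma\Delta\varepsilon}\Big),
\]
such that on every instance at least one of them succeeds. In particular:
\begin{itemize}
\item[(a)] one schedule of depth $\tO(\gamma^{-1}\Delta^{-5/2})$ succeeds on all instances;
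\item[(b)] $O(\log\log(4/\Delta))$ schedules of depth $\tO(1/(\gamma\Delta))$ suffice.
\end{itemize}
\end{theorem}

\begin{proof}
If $y_0\ge\eta$, then every sweep succeeds. Otherwise Lemma~\ref{lem:cross}(c) gives $1\le\chi\le C/\Delta$ for an absolute constant $C\ge1$. Put
\[
B=(C/\Delta)^{e_J},\qquad \hat\chi_j=B^{2((4/3)^j-1)}.
\]
Then $\hat\chi_0=1$, $\hat\chi_J=C/\Delta$, and $\hat\chi_{j+1}=(B\hat\chi_j^2)^{2/3}$. So \eqref{eq:range} holds for one of the sweeps $(\hat\chi_j,B)$ with $0\le j<J$. Since $e_J\le e_1=3/2$, the number $L$ is at most a constant times $\log(1/(\gamma\Delta\varepsilon))$. Part (a) is the case $J=1$. For (b), take the least $J$ with $(4/3)^J\ge1+\log(C/\Delta)$, so that $B=O(1)$.
\end{proof}

\begin{prop}[Lower bound]\label{prop:lower}
For $\gamma\le1/2$ there is an instance on which every successful schedule has depth at least $\pi/(6\gamma\Delta)$.
\end{prop}

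\begin{proof}
Take $H=\Delta(I-\psi^\star)$ with $|\langle\psi^\star|\psi_0\rangle|=\gamma$. Track the angle $\arccos|\langle\psi_0|\Psi\rangle|$ between the initial state and the current state $\ket\Psi$. Phase gates leave it unchanged. By the triangle inequality, $e^{-itH}$ changes it by at most the angle between $\ket{\psi_0}$ and $e^{itH}\ket{\psi_0}$. That angle is at most $|t|$ times the standard deviation of $H$ in $\ket{\psi_0}$, hence at most $\gamma\Delta$. Success requires a final angle of at least $\arccos\gamma-\arcsin\varepsilon\ge\pi/6$.
\end{proof}

\section{Refining the theorem through calibration}\label{sec:calib}

For a classical cost function, one can run all schedules of Theorem~\ref{thm:main}(b) and keep the best sample. For a general Hamiltonian, our gates offer no direct way to compare the outputs. We instead estimate $\chi$ beforehand. An \emph{experiment} prepares $\ket{\psi_0}$, applies a Grover-compatible circuit, and measures $\{\psi_0,I-\psi_0\}$.

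In this section $L$ is given by \eqref{eq:L} with $B=1$, and $R$ is one of the scales $R_i=L^{2i}/\Delta$, $i=1,2,3$. For $0\le\theta'<\theta_0$, let $U_{\theta'}$ be the initial stage followed by the single ramp \eqref{eq:mobius} for the window $(\theta_0,\theta')$. Its output stops being stationary when $\theta'$ reaches the crossing. To quantify this, let $t\le R$ run over the powers of two, and put
\[
\tau(\theta')=x(\theta')+y_0,\qquad \mathcal W_t=U_{\theta'}^{-1}F_{\theta'}^{\,t}U_{\theta'},\qquad s_t^2=1-|\langle\psi_0|\mathcal W_t|\psi_0\rangle|^2 .
\]

\begin{lemma}[Detecting the crossing]\label{lem:detect}
If $\tau\ge L/R$, then $s_t=O(\xi)$ for all $t$. If $\tau\le1/R$, then $\sum_ts_t^2\gtrsim\gamma^2$.
\end{lemma}

\begin{proof}
In the first case, Lemma~\ref{lem:ramp} shows that $U_{\theta'}\ket{\psi_0}$ is within $O(\xi)$ of an eigenvector of $F_{\theta'}$.

In the second case, let $P_j$ be the weights of $U_{\theta'}\ket{\psi_0}$ in the eigenbasis of $K_{\theta'}$. Then
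\[
s_t^2=\sum_{j,k}P_jP_k\big(1-\cos t(\lambda_j'-\lambda_k')\big).
\]
For $0<\omega\le1$, some admissible $t$ has $\frac12\min(1,R\omega)\le t\omega\le1$. Hence $\sum_ts_t^2\gtrsim P_0(1-P_0)\,g(x'+y')^2$. We apply Lemma~\ref{lem:exact} with $x\ge1/8$ and $y=y_0$. It gives
\[
\sum_ts_t^2+O(\xi)\gtrsim R\tau\min\big(1,R(y'-y_0)\big).
\]
It suffices to show that the right side is $\gtrsim\gamma^2$. By Lemma~\ref{lem:cross}(c), $\tau\ge y_0\gtrsim\mu_0/A_1\ge\gamma^2\Delta$. This settles the case $y'-y_0\ge1/R$.

Otherwise $x',y'\le2/R\le\Delta/2$. We have $\kappa'=m(-x')\ge\cot(\frac1{16}+\frac{x'}2)\ge\frac32\kappa_0$. So Lemma~\ref{lem:cross}(a) gives $\kappa'-\kappa_0\asymp A_1$. By Lemma~\ref{lem:cross}(b),
\[
\tau\,(y'-y_0)\asymp A_1y_0/A_2\gtrsim\mu_0/A_2\ge\gamma^2\Delta^2 .
\]
Since $R\Delta\ge1$, the claim follows.
\end{proof}

\begin{theorem}[Ancilla-free ground-state preparation]\label{thm:calib}
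There is a procedure that, given only $\gamma,\Delta,\varepsilon$, performs $\tO(1)$ experiments of total depth $\tO(1/(\gamma\Delta))$ and outputs a schedule of depth $\tO(1/(\gamma\Delta))$. On every instance, this schedule succeeds with probability at least $1-\varepsilon$ over the outcomes of the experiments.
\end{theorem}

\begin{proof}
\emph{Step 1: a test.} The reflections about $\ket{\psi_0}$ and $\mathcal W_t\ket{\psi_0}$ are Grover-compatible. Amplitude amplification \cite{bhmt} therefore gives an experiment with $3^j$ uses of $\mathcal W_t^{\pm1}$, in which the outcome $I-\psi_0$ has probability $\sin^2(3^j\arcsin s_t)$. Run it $4L$ times for each $t$ and each $0\le j\le\lceil\log_3(L/\gamma)\rceil$. Call the test at $(R,\theta')$ \emph{positive} if this outcome ever occurs. The total depth is $L^{O(1)}/(\gamma\Delta)$.

If $\tau\le1/R$, then Lemma~\ref{lem:detect} gives $s_t\ge\gamma/L$ for some $t$. Some angle $3^j\arcsin s_t$ then lies in $[\pi/6,\pi/2]$, so the test is positive except with probability $(3/4)^{4L}\le\xi$. If $\tau\ge L/R$, it is positive with probability at most $L^{O(1)}\xi^2/\gamma^2\le\xi$. We run $O(L)$ tests in all. Outside an event of probability $\varepsilon$, every positive test therefore certifies $\tau<L/R$, and every negative test certifies $\tau>1/R$.

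\emph{Step 2: no narrow crossing.} Test at $(R_3,0)$. If the result is negative, then $y_0>1/R_3$. Output the initial stage followed by one ramp from $\theta_0$ to $0$ at scale $LR_3$. It succeeds by Lemma~\ref{lem:ramp}.

\emph{Step 3: two bisections.} Otherwise $y_0<\Delta/L^5$. For $i=1,2$, bisect $[0,\theta_0]$ using tests at scale $R_i$. Maintain $\tau<L/R_i$ at the left endpoint and $\tau>1/R_i$ at the right endpoint. Both conditions hold initially. Stop when the length is at most $1/R_i$, and let $x_i$ and $\kappa^{(i)}$ be the values of $x$ and $\kappa$ at the right endpoint. Since $x$ is $1$-Lipschitz,
\[
\frac{\Delta}{2L^2}\le x_1\le\frac{2\Delta}{L},\qquad \frac{\Delta}{2L^4}\le x_2\le\frac{2\Delta}{L^3}.
\]
The numbers $\kappa^{(i)}=m(-x_i)$ are known. By Lemma~\ref{lem:cross}(c), $\mu_0\lesssim A_1y_0\le A_1x_2$, so $\kappa^{(2)}\asymp A_1$. By \eqref{eq:diff}, $\kappa^{(2)}-\kappa^{(1)}\asymp x_1A_2+\mu_0/x_2$. Therefore
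\[
\tilde\chi=\frac{\kappa^{(2)}-\kappa^{(1)}}{\Delta\,(\kappa^{(2)})^2}\qquad\text{satisfies}\qquad L^{-3}\chi\le\tilde\chi\le L^5\chi .
\]
Put $\hat\chi=\max(1,\tilde\chi/L^5)$. Then $\hat\chi\le\chi\le L^8\hat\chi$, so \eqref{eq:range} holds with $B=L^{12}$. Output the sweep with these parameters. Its own logarithmic parameter \eqref{eq:L} is at most a constant times $L$. Proposition~\ref{prop:sweep} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

The quadratic speedup of Grover-compatible circuits does not depend on the Grover plane. The two gates prepare any gapped ground state in near-optimal evolution time, and fixed angles already give the optimal dependence on the overlap up to logarithms. The position of the avoided crossing is not needed for the fixed schedules.

Several questions remain open. We do not know whether a single schedule of depth $\tO(1/(\gamma\Delta))$ succeeds on all instances, and we have not optimized the logarithmic factors. Our schedules use negative times, so they do not settle the question of \cite{braida} for strictly adiabatic evolution. They also differ from the gradient iteration tested in \cite{source}, whose global convergence we do not address.

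\appendix
\section{Combinatorial and multi-oracle optimization}\label{app}

We first specialize to diagonal Hamiltonians.

\begin{corollary}[Grover-mixer QAOA with fixed angles]
Let $\ket{\psi_0}$ be the uniform superposition over $N$ feasible points. There is one angle schedule of depth $\tO(r^{5/2}\sqrt{N/M})$ with the following property. For every cost function with values in $\{0,\dots,r\}$ and at least $M$ minimizers, Grover-mixer QAOA with these angles prepares the uniform superposition of the minimizers with error $\varepsilon$. Alternatively, the best sample from $O(\log\log(4r))$ fixed schedules of depth $\tO(r\sqrt{N/M})$ is a minimizer with probability at least $1-\varepsilon^2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the cost divided by $r$, with $\Delta=1/r$ and $\gamma=\sqrt{M/N}$.
\end{proof}

For MaxCut or Max-$k$-SAT on $n$ variables with polynomially many constraints, the depth is $2^{n/2}\operatorname{poly}(n)$. When the number of optima is bounded, this matches the lower bound of \cite{bm,bg} up to the polynomial factor.

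We now turn to the multi-oracle objective of \cite{source}. For projectors $H_1,\dots,H_r$, it is
\[
f_{\mathrm{avg}}(U)=\frac1r\sum_{j=1}^r\Tr(H_jU\psi_0U^\dagger).
\]
The admissible gates are $e^{i\theta H_j}$ and $e^{i\theta\psi_0}$. Put $H=I-\frac1r\sum_jH_j$.

\begin{corollary}[Multi-oracle search]
Suppose that the projectors commute and that $\|H_1\cdots H_r\ket{\psi_0}\|\ge\gamma$. Then one sequence of $\tO(r^{7/2}/\gamma)$ admissible gates, depending only on $r,\gamma,\varepsilon$, achieves $f_{\mathrm{avg}}\ge1-\varepsilon^2$. With calibration, $\tO(r^2/\gamma)$ gates in total suffice with probability at least $1-\varepsilon$.
\end{corollary}

\begin{proof}
The spectrum of $H$ lies in $\{0,1/r,\dots,1\}$, and its kernel is the intersection of the marked subspaces. Up to a phase, $e^{-itH}=\prod_je^{itH_j/r}$. Apply Theorems~\ref{thm:main}(a) and~\ref{thm:calib} with $\Delta=1/r$.
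\end{proof}

For a fixed number of oracles with $M$ common solutions among $N$ items, the gate count is $\tO(\sqrt{N/M})$, whatever the sizes of the individual marked sets.

For noncommuting projectors, the theorems apply with $\gamma$ and $\Delta$ bounding the overlap and gap of $H$. For each fixed $k$, the Suzuki formula of order $2k$ approximates $e^{-isH}$ up to a phase with $O_k(r)$ admissible gates and error $O_k(|s|^{2k+1})$ \cite{childs}. A circuit of depth $p$ can therefore be implemented with additional error $\varepsilon$ by $O_k(rp\,(p/\varepsilon)^{1/(2k)})$ admissible gates.

\end{document}
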